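# Approximability of the Partial and Generalized Multicut problems in Graphs of Bounded Treewidth and in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Generalized Partial Multicut problem, we look for a set of edges of minimum weight whose removal disconnects pairs of terminals of a prescribed total profit. Multicut is the case where all pairs must be disconnected. In undirected graphs excluding a fixed minor, Multicut has constant-factor approximation algorithms, but the best ratio known for its partial version is $O(\log n)$, even for treewidth 2. We prove that any $\alpha$-approximation algorithm for Multicut in graphs of treewidth at most $r$ yields an $(\alpha+O(\log(\alpha+1)))$-approximation algorithm for Generalized Partial Multicut in these graphs, with an overhead that is FPT w.r.t. $r$. We prove the same for $K_h$-minor-free graphs, with an overhead that is quasi-polynomial for fixed $h$. The resulting ratios are $O(\log r)$ and $O(\log h)$. As a by-product, Sparsest Cut with general demands has a quasi-polynomial-time $(2+\epsilon)$-approximation algorithm in every proper minor-closed class. Finally, we show that in every such class, Generalized Partial Multicut and Sparsest Cut have the same approximability in randomized polynomial time, up to a constant factor depending on the class. This gives ratio $O(\sqrt{\log n})$.

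*Keywords:* partial multicut, approximation algorithms, bounded treewidth, excluded minors

## 1. Introduction

A network is often regarded as out of service long before all of its communications are interrupted. A natural measure of its robustness is therefore the cheapest set of link failures that interrupts a given amount of traffic. We ask whether this quantity is harder to approximate than the cost of interrupting all the traffic.

Throughout, $G=(V,E)$ is a connected undirected graph with $n$ vertices, $m$ edges and positive integer edge weights $w$, and $S$ is a set of pairs of distinct vertices. The Multicut problem (MC) asks for a set of edges of minimum weight that disconnects every pair of $S$. In the Generalized Partial Multicut problem (GPMC), the pairs have positive integer profits $p$, and it suffices to disconnect pairs of total profit at least a given quota $P$, where $1\le P\le p(S)$. Partial Multicut (PMC), also called $k$-multicut, is the case of unit profits.

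MC is **APX**-hard in stars and 2-approximable in trees [12], and it is $O(\log|S|)$-approximable in general graphs [11]. Tardos and Vazirani [23] obtained a constant ratio in graphs excluding a fixed minor. Ratios $O(\log r)$ for treewidth $r\geq 2$ [10] and $O(\log h)$ for $K_h$-minor-free graphs [9] are now available in (randomized) polynomial time.

Much less is known about the partial versions. Constant ratios in trees were given in [13, 16, 17], and Mestre [18] reached $2+\epsilon$. Combined with Räcke's decomposition [21], these results give ratio $O(\log n)$ in general graphs. Bentz and Le Bodic [3] studied graphs of bounded treewidth under additional assumptions on the demand graph $H$, whose edges are the pairs of $S$. For instance, they gave an FPTAS for GPMC when $tw(G+H)$ is bounded. They also asked in which cases MC and PMC behave differently. When $H$ is arbitrary, we are aware of no earlier ratio $o(\log n)$ for PMC in planar graphs, or even in graphs of treewidth 2.

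There are two obstacles. First, GPMC is at least as hard to approximate, up to a constant factor, as Sparsest Cut with general demands. That problem has a 2-approximation in graphs of bounded treewidth [8, 14] and a quasi-polynomial-time $(2+\epsilon)$-approximation in planar graphs [7]. Recent preprints bound its flow-cut gap in these two classes [19, 20]. For an arbitrary excluded minor, the best ratio we know of is $O(\sqrt{\log n})$ [22]. Second, sparse cuts are not enough. A sparsest cut may be far heavier than an optimal solution of GPMC, and filling the quota greedily loses a logarithmic factor.

We overcome both obstacles. Table 1 summarizes the results, with $N$ denoting the encoding size of the instance. The first two new ratios are in fact $\alpha+O(\log(\alpha+1))$, where $\alpha$ is the ratio of *any* algorithm for MC in the class. Within the stated running times, the quota thus costs only an additive term, logarithmic in $\alpha$.

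| Class of $G$ | MC | GPMC, known | GPMC, this paper | Running time |
|---|---|---|---|---|
| $tw(G)\le r$ | $O(\log r)$ | $O(\log n)$ | $O(\log r)$ (Sec. 3) | $2^{2^{O(r)}}N^{O(1)}$ |
| no $K_h$ minor | $O(\log h)$ | $O(\log n)$ | $O(\log h)$ (Sec. 4.2) | $n^{O(h^3\log^2n)}N^{O(1)}$, randomized |
| no $K_h$ minor, $h$ fixed | $O(1)$ | $O(\log n)$ | $O(\sqrt{\log n})$ (Sec. 4.3) | $N^{O(1)}$, randomized |

Table 1: Approximation ratios for arbitrary demand graphs.

We now fix our notation. A *tree decomposition* of $G$ assigns a bag of vertices to each node of a tree, so that each edge lies in some bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest size of a bag minus one, and $tw(G)$ is the least possible width. A graph has a *$K_h$ minor* if it contains $h$ disjoint, connected, pairwise adjacent vertex sets. We always assume $r\ge2$ and $h\ge3$, so that adding pendant edges does not leave the classes of Table 1.

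For $X\subseteq E$, let $S(X)$ be the set of pairs disconnected by $X$, and let $p(X)=p(S(X))$. A *cut* is a set $U\subseteq V$. Its weight is $w(\delta(U))$, where $\delta(U)$ is the set of edges leaving $U$. Its profit $\pi(U)$ is the total profit of the pairs with exactly one end in $U$, so $\pi(U)\le p(\delta(U))$. Sparsest Cut asks for a cut minimizing $w(\delta(U))/\pi(U)$. We use two elementary facts.

- **(F1)** For every $X\subseteq E$, some cut $U$ satisfies $\delta(U)\subseteq X$ and $\pi(U)\ge p(X)/2$. To see this, take a random union of components of $G-X$.
- **(F2)** Nonnegative numbers, each at most $s/2$ and with sum at most $s$, can be split into two groups with sums at most $2s/3$. To see this, put them in the first group in decreasing order until its sum reaches $s/3$.

## 2. GPMC in arbitrary graphs

This section gives two reductions that hold in every graph. In Section 2.1, we reduce GPMC to MC and to a budgeted problem in which only a constant fraction of the profit is required. In Section 2.2, we solve the budgeted problem whenever the light cuts have a suitable recursive description.

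### 2.1. Reducing GPMC to MC and to a budgeted problem

A *$\beta$-budget oracle* for $G$ takes a set of pairs with profits and a number $B>0$. It returns a set $X\subseteq E$ such that

$$w(X)\le\beta B\qquad\text{and}\qquad p(X)\ge\tfrac16\max\{p(F):w(F)\le B\}.$$

The reductions from partial covering to covering in [15, 16] require an algorithm that rounds a linear program or preserves Lagrangian multipliers. Ours accepts any algorithm for MC. It maintains an estimate $S'$ of the set of pairs disconnected by an optimal solution, and each round either meets the quota or halves the bound on the error of this estimate. The pendant edges of Step 1 are the usual way of modeling penalties [13, 17].

> **Algorithm 1.** GPMC with a guess $B$ of the optimal value
>
> Let an $\alpha$-approximation algorithm for MC and a $\beta$-budget oracle be given. Set $k=\lceil6\ln(72\alpha^2)\rceil$, $S'=\emptyset$ and $b=p(S)$. While $b\ge1$:
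>
> 1. Let $\lambda=B/(\alpha b)$. For each $(s,t)\in S'$, attach a new vertex $s'$ to $s$ by an edge of weight $\lambda p(s,t)$. Run the algorithm for MC on the pairs $(s',t)$, and let $X_0$ be the set of edges of $G$ in its solution.
> 2. For $i=0,\dots,k$, call the oracle with budget $B$ on $S\setminus S(X_i)$. Add its output to $X_i$ to obtain $X_{i+1}$.
> 3. If $p(X_{k+1})\ge P$, return $X_{k+1}$. Otherwise, set $S'=S(X_k)$ and halve $b$.

**Lemma 1.** *If $B\ge OPT$, then Algorithm 1 returns a feasible solution of weight at most $(\alpha+1+(k+1)\beta)B$.*

*Proof.* Let $F$ be an optimal solution. We show that the invariant

$$p\big(S'\,\triangle\,S(F)\big)\le b\tag{1}$$

is maintained. It holds initially.

In Step 1, the set $F$ together with the pendant edges of the pairs in $S'\setminus S(F)$ is a multicut of weight at most $B+\lambda b=(1+1/\alpha)B$. The computed multicut therefore has weight at most $(\alpha+1)B$. This bounds $w(X_0)$, and gives the claimed bound on $w(X_{k+1})$. The computed multicut contains the pendant edge of every pair in $S'\setminus S(X_0)$, so these pairs have profit at most $(\alpha+1)B/\lambda=\alpha(\alpha+1)b$.

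Put $a_i=p(S(F)\setminus S(X_i))$ and $g_i=P-p(X_i)$. As $p(F)\ge P$, we have $g_i\le a_i$. By (1),

$$g_0\le a_0\le b+\alpha(\alpha+1)b\le3\alpha^2b.$$

Since $w(F)\le B$, the oracle ensures that $g_{i+1}\le g_i-a_i/6\le\frac56g_i$.

Suppose that the round does not return. Then $g_{k+1}>0$, and hence

$$a_k<6g_k\le18\alpha^2(5/6)^k\,b\le b/4.$$

Moreover, $p(X_k)<P\le p(F)$ implies that $p(S(X_k)\setminus S(F))\le a_k$. Thus $p(S(X_k)\triangle S(F))\le b/2$, which is (1) for the new values of $S'$ and $b$.

If $b$ dropped below 1, then (1) and the integrality of the profits would give $S(X_k)=S(F)$, contradicting $p(X_k)<P$. So some round returns. □

Algorithm 1 performs $O(\log p(S))$ rounds. Call a run *successful* if it returns a solution within the bound of Lemma 1. Binary search finds an integer $B\le w(E)$ for which the run is successful, and such that either $B=1$ or the run for $B-1$ is not. Then $B\le OPT$. This proves:

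**Theorem 2.** *GPMC in $G$ can be approximated within $\alpha+1+O(\beta\log(\alpha+1))$ in polynomial time, using polynomially many calls to a $\beta$-budget oracle for $G$ and to an $\alpha$-approximation algorithm for MC in graphs obtained from $G$ by adding pendant edges.*

Randomized subroutines may be used, after their failure probability has been reduced by repetition.

### 2.2. Maximizing the profit over a labeling scheme

We identify a cut with its indicator labeling $V\to\{0,1\}$. A *labeling scheme* is a rooted tree of *states*. Each state $\sigma$ has a set $R(\sigma)\subseteq V$, equal to $V$ at the root, and a set of *moves*. A move at $\sigma$ labels some vertices of $R(\sigma)$, and *lists* children of $\sigma$ whose sets partition the other vertices of $R(\sigma)$. Several moves may list the same child. The scheme is *pure* if this never happens. Its *size* is its number of states and moves.

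A *play* chooses a move at the root and, recursively, a move at each state listed by a chosen move. It labels each vertex exactly once, and so defines a cut.

The next lemma abstracts the rounding method of Gupta, Talwar and Witmer [14], which was applied in [7] to decompositions that depend on the solution. Handling schemes that are not pure through a short chain of conditionings is in the spirit of [6].

**Lemma 3.** *Given a labeling scheme that has a play, we can find, in time polynomial in its size and in $N$, a play whose cut has at least $1/3$ of the largest profit of a play. For pure schemes, $1/3$ can be replaced by $1/2$.*

*Proof.* We write a linear program with nonnegative variables $x_\sigma$ for the states and $x_\mu$ for the moves. We require that:

- $x_\sigma=1$ at the root;
- $x_\sigma$ is the sum of $x_\mu$ over the moves at $\sigma$;
- for $\sigma$ other than the root, $x_\sigma$ is the sum of $x_\mu$ over the moves listing $\sigma$.

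For $v\in R(\sigma)$, let $z_{\sigma,v}$ denote the sum of $x_\mu$ over the moves, at $\sigma$ or at its descendants, that give label 1 to $v$.

Fix a pair $(s,t)\in S$. A move *splits* this pair if it is a move at a state containing $s$ and $t$, and it lists no child containing both. Every play has exactly one such move. For each splitting move $\mu$, we add nonnegative variables $u(\mu,a,b)$ with sum $x_\mu$, where $a,b\in\{0,1\}$ stand for the labels of $s$ and $t$. If $\mu$ labels $s$, the variables with the other value of $a$ are set to zero. For each state $\tau$ containing $s$ but not $t$, and whose parent contains both, we require

$$\sum_{\mu\text{ listing }\tau}\big(u(\mu,1,0)+u(\mu,1,1)\big)=z_{\tau,s}.\tag{2}$$

The symmetric constraints are imposed for $t$. The pair contributes $p(s,t)\sum_\mu(u(\mu,0,1)+u(\mu,1,0))$ to the objective, which is maximized. Every play gives a feasible solution whose value is the profit of its cut.

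Take an optimal solution, and draw a play from the root downwards, choosing the move $\mu$ at $\sigma$ with probability $x_\mu/x_\sigma$. By induction, each move $\mu$ is used with probability $x_\mu$. Conditioned on the move $\mu$ that splits $(s,t)$, the labels of $s$ and $t$ are independent. Call their means $a_\mu$ and $b_\mu$. If $\mu$ passes $s$ to a child $\tau$, then $a_\mu=z_{\tau,s}/x_\tau$. Otherwise, $a_\mu$ is the label that $\mu$ gives to $s$.

The variables $u$ of the pair form a probability distribution on triples $(\mu,a,b)$, and all expectations below refer to it. The random play separates $s$ from $t$ with probability

$$Q=\mathbb E[a_\mu+b_\mu-2a_\mu b_\mu]=\mathbb E[a_\mu(1-a_\mu)]+\mathbb E[(a_\mu-b_\mu)^2]+\mathbb E[b_\mu(1-b_\mu)].$$

Conditioned on $s$ being passed to $\tau$, the value $a_\mu$ is constant, and by (2) it is the mean of $a$. If $\mu$ labels $s$, then $a=a_\mu$. Hence $\mathbb E[a_\mu(1-a_\mu)]=\mathbb E[(a-a_\mu)^2]$, and likewise for $b$. Write

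$$a-b=(a-a_\mu)+(a_\mu-b_\mu)+(b_\mu-b).$$

The Cauchy–Schwarz inequality gives $\mathbb E[(a-b)^2]\le3Q$. In a pure scheme, $a_\mu$ and $b_\mu$ are the means of $a$ and $b$ given $\mu$. The middle term is then orthogonal to the other two, and $\mathbb E[(a-b)^2]\le2Q$. The contribution of the pair to the objective is $p(s,t)\,\mathbb E[(a-b)^2]$, so the expected profit is as claimed.

Finally, the expected profit can be computed in polynomial time, and it is affine in the distribution used at any single state. We can therefore fix the moves one state at a time without decreasing it. □

By (F1), we obtain a $\beta$-budget oracle as soon as we can build a scheme in which every cut of weight at most $B$ comes from a play, and every play gives a cut of weight at most $\beta B$.

## 3. GPMC with bounded $tw(G)$

We build such a scheme when $tw(G)\le r$. Its states must remember how the budget has been divided so far. To keep their number polynomial, we use a decomposition of sublogarithmic depth, an idea introduced for Sparsest Cut in [8]. We may assume that $n\ge16$.

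In time $2^{r^{O(1)}}n^{O(1)}$, we can compute a rooted binary tree decomposition of width at most $3r+2$ and depth $O(\log n)$ [4]. For a node $i$, let $R_i$ be the set of vertices whose topmost bag is in the subtree rooted at $i$, and let $N_i$ be the set of their neighbors outside $R_i$. The set $N_i$ lies in the bag of $i$, so $|N_i|\le3r+3$.

Divide the tree into layers of $\ell=\lceil\frac12\log_2\log_2n\rceil$ consecutive levels. The number of layers is $D=O(\log n/\log\log n)$. Put $q=2^\ell$ and $M=qD$. If $i$ is at the top of a layer, its *successors* are its descendants at the top of the next layer, and there are at most $q$ of them. Let $Z_i$ be the set of vertices of $R_i$ that are in $R_j$ for no successor $j$. Then $|Z_i|\le q(3r+3)$. The sets $R_j$ of the successors are disjoint and pairwise nonadjacent, and $N_j\subseteq Z_i\cup N_i$.

*States.* Let $i_0,\dots,i_d=i$ be the chain of successors from the root to $i$. A state at $i$ specifies, for each $1\le j\le d$, a labeling of $N_{i_j}$ and a *share* $s_j\in\{0,\dots,M\}$. Its vertex set is $R_i$, and its budget is $b=B\prod_j(s_j/M)$. Its parent is obtained by dropping the last labeling and the last share.

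*Moves.* A move at this state labels $Z_i$ and gives a share $s(j)\in\{0,\dots,M\}$ to each successor $j$. Let $c$ be the weight of the edges inside $Z_i\cup N_i$ that have an end in $Z_i$ and whose ends have different labels. We require

$$c+\sum_j\frac{s(j)}M\,b\le\Big(1+\frac1D\Big)b.\tag{3}$$

For each successor $j$, the move lists the child given by $s(j)$ and by the resulting labeling of $N_j$.

*Proof of correctness.* For a cut $U$, let $c_i(U)$ be the weight of the edges of $\delta(U)$ with an end in $R_i$. If the state and the move agree with $U$, then $c_i(U)=c+\sum_jc_j(U)$. By (3) and induction on the layers, every play gives a cut of weight at most $(1+1/D)^DB\le3B$.

Conversely, let $w(\delta(U))\le B$. We label according to $U$, and maintain $c_i(U)\le b$ by choosing $s(j)=\lceil Mc_j(U)/b\rceil$, or $s(j)=0$ if $b=0$. Rounding up adds at most $qb/M=b/D$ in total, so (3) holds. Hence $U$ comes from a play, and we have a 3-budget oracle.

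*Running time.* Each node has at most $(2^{3r+3}(M+1))^D$ states, and each state has at most $(2^{3r+3}(M+1))^q$ moves. Since $q=O(\sqrt{\log n})$ and $M$ is polylogarithmic in $n$, the scheme has size $n^{O(1+r/\log\log n)}$. This is polynomial if $r\le\log_2\log_2n$. Otherwise $n<2^{2^r}$, and the size is $2^{2^{O(r)}}$.

Together with Theorem 2 and the $O(\log r)$-approximation algorithm for MC of [10], this yields:

**Theorem 4.** *In graphs of treewidth at most $r$, GPMC can be approximated within $\alpha+O(\log(\alpha+1))$ in time $2^{2^{O(r)}}N^{O(1)}$, using polynomially many calls to an $\alpha$-approximation algorithm for MC in these graphs. The hidden constants are absolute. In particular, GPMC has an $O(\log r)$-approximation algorithm that is FPT w.r.t. $r$.*

## 4. GPMC when $G$ excludes a minor

Graphs without a $K_h$ minor need not have separators of bounded size. In Section 4.1, we show that they have separators on which a given cut is easy to describe, once a light set of edges has been paid for. In Section 4.2, we turn these separators into a labeling scheme. In Section 4.3, we use them to reduce GPMC to Sparsest Cut in polynomial time.

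### 4.1. Separators made of light edges and rarely crossed paths

Let $\Gamma$ be a $K_h$-minor-free graph, not necessarily connected, with positive edge weights $w$ and a nonnegative measure $\nu$ on its vertices. A vertex set is *heavy* if it has more than half of the total measure. For $\Lambda>0$, a *$\Lambda$-separator* consists of a set $X$ of edges with $w(X)\le h\Lambda$ and of at most $h^2$ paths, possibly single vertices. Deleting $X$ and the vertices of the paths must leave no heavy component.

The following proof adapts the separator argument of Alon, Seymour and Thomas [1] to two independent functions on the edges, a weight and a length.

**Lemma 5.** *Given edge lengths $y\ge0$ with $\sum_ew(e)y(e)\le1$, we can find in polynomial time a $\Lambda$-separator in which every path has length at most $1/\Lambda$.*

*Proof.* Call a path *short* if its length is at most $1/\Lambda$. If $\Gamma$ has no heavy component, there is nothing to do. Otherwise, we maintain a heavy connected set $R$ and disjoint connected sets $A_1,\dots,A_j$ outside $R$, with the following properties.

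- The sets $A_1,\dots,A_{j-1}$ are pairwise adjacent.
- Each $A_i$ comes with a set $X_i$ of edges of weight at most $\Lambda$, and with a family of short paths inside $A_i$.
- Every edge leaving $R$ ends in some $A_i$, and it either belongs to $X_i$ or ends on a path of $A_i$.

Initially, $R$ is the heavy component and $j=0$. Each iteration first discards the sets $A_i$ that have no neighbor in $R$. Let $N_i$ be the set of neighbors of $A_i$ in $R$. There are three cases.

*Case 1: all the sets $A_i$ are pairwise adjacent.* Together with $R$, they form a $K_{j+1}$ minor, so $j+1\le h-1$. Choose $v\in R$ and create $A_{j+1}=\{v\}$, with the one-vertex path $v$ and with $X_{j+1}=\emptyset$. Replace $R$ by the heavy component of $\Gamma[R]-v$, and stop if there is none.

*Case 2: $A_j$ is not adjacent to some $A_i$, and $\Gamma[R]$ has a short path from $N_j$ to $N_i$.* Add this path to $A_j$ and to its family. Then $A_j$ remains connected and becomes adjacent to $A_i$. Replace $R$ by the heavy component of $\Gamma[R]$ minus the path, and stop if there is none.

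*Case 3: $A_j$ is not adjacent to some $A_i$, and the distance $d$ from $N_j$ to $N_i$ in $\Gamma[R]$ exceeds $1/\Lambda$.* In $\Gamma[R]$, consider the ball around $N_j$ whose radius is uniform in $[0,d)$. Its boundary has expected weight at most $1/d<\Lambda$. We can thus find a set $Y$ of edges of weight at most $\Lambda$ that separates $N_j$ from $N_i$ in $\Gamma[R]$. Stop if $\Gamma[R]-Y$ has no heavy component.

Otherwise, its heavy component $R'$ is disjoint from $N_l$ for some $l\in\{i,j\}$. Let $C$ be the union of the components of $\Gamma[R\setminus R']$ that meet $N_l$, and move $C$ from $R$ to $A_l$. The set $A_l$ remains connected. So does $R$, because every component of $\Gamma[R\setminus R']$ is adjacent to $R'$. Since $N_l\subseteq C$, every edge between the new $A_l$ and the new $R$ joins $C$ to $R'$, and therefore lies in $Y$. We set $X_l=Y$ and empty the family of paths of $A_l$.

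Each iteration that does not stop preserves the properties and shrinks $R$. When we stop, we output all current paths and sets $X_i$, including the path or the set $Y$ just found. Every remaining component lies either inside the last set $R$ or outside it. In the first case it is not heavy by the stopping condition, and in the second case it is not heavy because $R$ is.

There are never more than $h-1$ sets $A_i$, so the output edges weigh at most $h\Lambda$. Each set receives one path when it is created, and a further path only when it becomes adjacent to one of at most $h-2$ older sets. Hence there are at most $h^2$ paths. □

We now remove the lengths by duality, as in [5].

**Lemma 6.** *In polynomial time, we can compute a probability distribution on polynomially many $\Lambda$-separators under which each edge $e$ lies on one of the paths with probability at most $2h^2w(e)/\Lambda$.*

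*Proof.* Consider the linear system in $y\ge0$ that requires $\sum_ew(e)y(e)\le1$ and, for every $\Lambda$-separator, that the edges of its paths have total length at least $2h^2/\Lambda$. For any $y\geq 0$ satisfying the first constraint, Lemma 5 finds a violated constraint. The ellipsoid method therefore produces polynomially many separators whose constraints are already infeasible.

By the minimax theorem, there is a distribution on these separators under which the expected length of the paths is at most $2h^2/\Lambda$, for every $y\ge0$ with $\sum_ew(e)y(e)\le1$. It can be computed by linear programming. To conclude, take $y(e)=1/w(e)$, and $y=0$ on all other edges. □

### 4.2. A quasi-polynomial-time algorithm for GPMC

Let $G$ be $K_h$-minor-free, and let $B>0$ and $1/n\le\epsilon\le1$. The labels along a path are determined by its first label and by the edges at which the label changes. We enumerate these changes, much as crossings are enumerated in Arora's scheme [2] and, through planar duality, in [7].

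*Rounding.* Put $B'=\lceil m/\epsilon\rceil+m$, and replace each weight $w(e)$ by $\min\{\lceil mw(e)/(\epsilon B)\rceil,3B'\}$. A cut of original weight at most $B$ now has weight at most $B'$. Conversely, a cut of new weight at most $(1+\epsilon)B'$ has no edge of weight $3B'$, so its original weight is at most $(1+\epsilon)(1+2\epsilon)B$. We use the new weights in the construction. Let $D=\lfloor\log_{3/2}n\rfloor+2$.

*States.* A state has a vertex set $R$ and an integer budget $0\le b\le B'$. It also records all the moves made at its ancestors, so the scheme is pure. These moves have labeled some vertices and *deleted* some edges, and every undeleted edge leaving $R$ ends at a labeled vertex. At the root, $R=V$ and $b=B'$.

*Moves.* Let $\Gamma$ be $G[R]$ without the deleted edges. Apply Lemma 6 to $\Gamma$, with the counting measure and $\Lambda=\epsilon\max\{b,1\}/(hD)$. A move does the following.

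1. It chooses one of the computed separators, and deletes its edge set $X$.
2. It labels the vertices of the paths, so that at most $2h^3D/\epsilon$ edges of the paths have differently labeled ends.
3. It chooses integers $b_1,b_2\ge0$ with $c+b_1+b_2\le b$. Here $c$ is the weight of the undeleted edges that have an end on the paths and whose two ends are now labeled differently.

By (F2), the remaining components of $\Gamma$ can be grouped, in a fixed way, into sets $R_1,R_2$ of size at most $2|R|/3$. For each nonempty $R_i$, the move lists a child with set $R_i$ and budget $b_i$. The scheme has at most $D$ levels.

*Proof of correctness.* Consider a play. Each edge of its cut is either deleted, or counted in the value $c$ of the move that labels its last end. These values add up to at most $B'$. A move at a state of budget $b$ deletes weight at most $\epsilon b/D$. This also holds for $b=0$, because then $h\Lambda<1$ and the weights are positive integers. The budgets on each level of the play add up to at most $B'$, so the total deleted weight is at most $\epsilon B'$. The cut thus has weight at most $(1+\epsilon)B'$.

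Conversely, let $U$ be a cut of weight at most $B'$. We build a play for $U$, maintaining that the undeleted edges of $\delta(U)$ with an end in $R$ weigh at most $b$. By Lemma 6, the expected number of edges of $\delta(U)$ on the paths is at most

$$2h^2b/\Lambda\le2h^3D/\epsilon.$$

Hence some separator allows its paths to be labeled according to $U$. Let $b_i$ be the weight of the undeleted edges of $\delta(U)$ with an end in $R_i$. The edge sets counted by $c$, $b_1$ and $b_2$ are disjoint, so $c+b_1+b_2\le b$, as required.

*Running time.* A state has at most $n^{O(1)}2^{h^2}(m+1)^{2h^3D/\epsilon}$ moves, and there are $O(\log n)$ levels. The scheme therefore has size $n^{O(h^3\epsilon^{-1}\log^2n)}$. If $\epsilon<1/n$, all cuts can be enumerated within this bound.

Applying Lemma 3 and rescaling $\epsilon$, we obtain:

**Theorem 7.** *Given a $K_h$-minor-free graph, $B>0$ and $0<\epsilon\le1$, we can find in time $n^{O(h^3\epsilon^{-1}\log^2n)}N^{O(1)}$ a cut of weight at most $(1+\epsilon)B$ whose profit is at least half that of every cut of weight at most $B$.*

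Trying the powers of $1+\epsilon$ as values of $B$, and rescaling $\epsilon$ again, extends the result of [7] from planar graphs to all excluded minors:

**Corollary 8.** *In $K_h$-minor-free graphs, Sparsest Cut with general demands can be approximated within $2+\epsilon$ in time $n^{O(h^3\epsilon^{-1}\log^2n)}N^{O(1)}$.*

By (F1), Theorem 7 with $\epsilon=1$ provides a 2-budget oracle. Theorem 2 and the $O(\log h)$-approximation algorithm for MC that follows from [9] now give our main result:

**Theorem 9.** *In $K_h$-minor-free graphs, GPMC can be approximated within $\alpha+O(\log(\alpha+1))$ in time $n^{O(h^3\log^2n)}N^{O(1)}$, using polynomially many calls to an $\alpha$-approximation algorithm for MC in these graphs. The hidden constants are absolute. In particular, GPMC has a randomized $O(\log h)$-approximation algorithm with this running time.*

### 4.3. A polynomial-time reduction from GPMC to Sparsest Cut

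A sparse cut is of no use to a budget oracle if it is much heavier than $B$. We show that, after a random contraction, every heavy cut can be replaced by a light cut that is almost as sparse. We identify a vertex of a contracted graph with the set of vertices of $G$ that it represents. Put

$$\Lambda=12h^2B\qquad\text{and}\qquad M=8h^2\Lambda.$$

The contraction works on *pieces*. A piece consists of:

- a set $R$ of vertices of $G$, none of which is incident to a contracted edge so far;
- a set $\partial_R$ of edges leaving $R$, with $w(\partial_R)\le M$;
- possibly a *hub* $z$, which is a vertex of the current graph.

All edges leaving $R$ that are not in $\partial_R$ must end at the hub. Let $J_R$ be the graph, on $R$ and the hub, formed by the edges that have an end in $R$ and are not in $\partial_R$. The first piece is $V$, with $\partial_V=\emptyset$ and no hub. Pieces are processed in order of depth.

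> **Algorithm 2.** Processing a piece $R$
>
> 1. Using Lemma 6, draw two $\Lambda$-separators of $G[R]$. One is for the counting measure. The other is for the measure that gives each vertex the weight of its edges in $\partial_R$. Contract all their paths. Call the resulting vertices, and the hub, *anchors*.
> 2. While two anchors have minimum cut value greater than $\Lambda$ in the contracted graph $J_R$, decompose a flow of value $\Lambda$ between them into paths. Draw one path with probability proportional to its flow, and contract it into a single anchor.
> 3. Choose at most $2h^2$ cuts of $J_R$, each of weight at most $\Lambda$, that together separate all pairs of anchors. Let $X_R$ consist of their edges and of the edge sets of the two separators.
> 4. Delete $X_R$ and the anchors from $J_R$. Each remaining component $R'$ is a child piece. Its hub is the anchor, if any, in its component of $J_R-X_R$. The set $\partial_{R'}$ consists of the edges of $X_R\cup\partial_R$ that leave $R'$.

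Step 1 creates at most $2h^2+1$ anchors. So Step 2 has at most $2h^2$ iterations, and Step 3 can be done by repeatedly separating a pair that is not yet separated. We have $w(X_R)\le4h^2\Lambda=M/2$. The two separators ensure that $|R'|\le|R|/2$ and $w(\partial_{R'})\le M/2+w(X_R)\le M$. The children are thus valid pieces.

Let $G'$ be the final contracted graph. The edges of $J_{R'}$ are edges of $J_R$, and none of them has an end in another child of $R$. This has the following consequence:

$(*)$ *After $R$ has been processed, any further contracted edge with an end in $R$ lies inside a child of $R$, or joins such a child to its hub.*

**Lemma 10.** *For any fixed $F\subseteq E$ with $w(F)\le B$, no edge of $F$ is contracted with probability at least $1/(2n)$.*

*Proof.* At each depth, an edge $e$ belongs to $J_R$ for at most one piece $R$. Conditioned on the previous depths, it is contracted with probability at most $4h^2w(e)/\Lambda$ in Step 1, and at most $2h^2w(e)/\Lambda$ in Step 2. The sum is $w(e)/(2B)$. Hence $F$ survives each depth with conditional probability at least $1/2$, and there are at most $\log_2n+1$ depths. □

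**Lemma 11.** *For any pairs and profits, and any cut $U$ of $G'$ with $\pi(U)>0$, we can find in polynomial time a cut of $G'$ of weight at most $48M$ whose ratio of profit to weight is at least half that of $U$.*

*Proof.* Suppose that $\omega=w(\delta(U))>48M$. Choose a deepest piece $R$ such that the edges of $\delta(U)$ with an end in $R$ weigh more than $\omega/2$. By complementing $U$ if necessary, we may assume that it does not contain the hub of $R$. Put $Y=X_R\cup\partial_R$, so that $w(Y)\le2M$.

Let $K$ be the union of the components of $J_R-X_R$ that have an anchor in $U$. By $(*)$, $K$ is a union of vertices of $G'$. Moreover, $\delta(K)\subseteq Y$, and $U'=U\triangle K$ contains no anchor of $R$.

Call the children of $R$, and the set $V\setminus R$, *parts*. By $(*)$, a vertex of $G'$ that contains no anchor lies in a single part. So the sets $U'\cap C$, for the parts $C$, are cuts of $G'$ that partition $U'$.

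Let $E_C$ be the set of edges outside $Y$ that leave $U'\cap C$. The other end of such an edge is in $C$ or in an anchor. The edge therefore leaves $U'$, and as it is not in $\delta(K)$, it belongs to $\delta(U)$. The sets $E_C$ are thus disjoint subsets of $\delta(U)$. If $C$ is a child, then $w(E_C)\le\omega/2$ by the choice of $R$. If $C=V\setminus R$, then no edge of $E_C$ has an end in $R$, so again $w(E_C)\le\omega/2$.

Grouping the parts by (F2), we split $U'$ into two cuts $U_1$ and $U_2$, each of weight at most $2\omega/3+2M\le3\omega/4$. The weights of $K$, $U_1$ and $U_2$ add up to at most $\omega+6M$. Since $U=K\triangle U_1\triangle U_2$, their profits add up to at least $\pi(U)$. One of these three cuts thus has a ratio at least that of $U$ divided by $1+6M/\omega$, and it has weight at most $3\omega/4$.

We repeat this until the weight is at most $48M$. The total loss in the ratio is a factor of at most

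$$\exp\Big(\tfrac18\sum_{i\ge0}(3/4)^i\Big)=e^{1/2}<2.\qquad□$$

**Theorem 12.** *Let $\mathcal G$ be a minor-closed class that excludes $K_h$. If Sparsest Cut in $\mathcal G$ has a polynomial-time $\gamma$-approximation algorithm, then GPMC in $\mathcal G$ has a randomized polynomial-time $O(\gamma)$-approximation algorithm, where the hidden constant depends only on $h$. Conversely, a $\rho$-approximation algorithm for GPMC in $\mathcal G$ yields a $2\rho$-approximation algorithm for Sparsest Cut in $\mathcal G$.*

*Proof.* We build a budget oracle. Compute $G'$, which belongs to $\mathcal G$. Then repeat the following: find a $\gamma$-approximate sparsest cut of $G'$ for the remaining pairs, apply Lemma 11, add the edges of the resulting cut to the output, and discard the pairs that this cut separates. Stop when the weights of the chosen cuts add up to at least $\gamma B$, or when no remaining pair can be separated in $G'$. The output has weight at most $\gamma B+48M=(\gamma+O(h^4))B$.

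Let $P^*=\max\{p(F):w(F)\le B\}$. By (F1), some cut $U^*$ has weight at most $B$ and profit at least $P^*/2$. By Lemma 10, it is a cut of $G'$ with probability at least $1/(2n)$. Assume that it is.

As long as the collected profit is below $P^*/6$, the cut $U^*$ separates remaining pairs of profit at least $P^*/3$. Each cut chosen at such a time therefore collects profit at least $P^*/(6\gamma B)$ per unit of weight. Hence the collected profit is at least $P^*/6$ when we stop. Keeping the best of polynomially many independent runs gives a $(\gamma+O(h^4))$-budget oracle with high probability. The first statement follows from Theorem 2 and [23].

For the converse, run the algorithm for GPMC with each power of 2 up to $p(S)$ as the quota. If $U^*$ is a sparsest cut, one of the outputs $X$ satisfies $w(X)\le\rho\,w(\delta(U^*))$ and $p(X)\ge\pi(U^*)/2$. Viewed as cuts, the components of $G-X$ have total weight at most $2w(X)$ and total profit $2p(X)$. The sparsest of them is a $2\rho$-approximation. □

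For fixed $h$, Rao's embedding [22] gives $\gamma=O(\sqrt{\log n})$ in randomized polynomial time. Hence:

**Corollary 13.** *For every fixed $h$, GPMC in $K_h$-minor-free graphs has a randomized polynomial-time $O(\sqrt{\log n})$-approximation algorithm.*

## 5. Conclusion and open problems

Our results, all for undirected graphs with arbitrary demand graphs, leave three questions open:

- In graphs of treewidth at most $r$, the approximation ratio of GPMC exceeds that of MC by at most a logarithmic additive term, at the cost of an overhead that is FPT w.r.t. $r$. In particular, GPMC belongs to **APX** for every fixed treewidth. Can the additive term be made arbitrarily small, as it is in trees?
- The same bound holds in $K_h$-minor-free graphs, with an overhead that is quasi-polynomial for fixed $h$. This gives ratio $O(\log h)$, and hence a constant ratio in planar graphs. Can the overhead be made polynomial?
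- In every proper minor-closed class, GPMC and Sparsest Cut have the same approximability in randomized polynomial time, up to a constant factor. We have not used the planar embedding theorem of [19]. Can that embedding be computed, as a combination of cuts, in polynomial time? By Theorem 12, this would give a constant ratio for planar GPMC in randomized polynomial time.
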